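# Multi-Vehicle Dispatch with Scheduled and On-Demand Requests: The Approximation Threshold Is 1 − 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ride-hailing platform must dispatch its fleet to random on-demand requests while honoring the rides it has already accepted. Huang, Fang, Bei and Fang (2019) solved this problem optimally for one vehicle and gave a heuristic for several. We determine how well the optimal online policy can be approximated for any number $k$ of vehicles. When riders appear independently, a polynomial-time policy earns a $1-(1-1/k)^k>1-1/e$ fraction of the optimum. For every demand distribution allowed in their model, the same fraction, up to any fixed $\varepsilon$, is attained in quasi-polynomial time, and an $\Omega(1/\log k)$ fraction in polynomial time. Under standard complexity assumptions, $1-1/e$ cannot be improved within either time bound, even for deterministic demand. We also give guarantees for the two-stage problem in which the platform chooses which scheduled requests to accept.

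## 1 INTRODUCTION

Ride-hailing platforms sell two services with one fleet. Some riders book ahead and must be picked up as promised. Others appear at random and leave unless a vehicle is at hand. Each dispatch earns a fare, but it also moves a vehicle, which changes what that vehicle can do before its next commitment.

Huang et al. [14] model this as a two-stage problem. Stage 1 assigns scheduled requests to vehicles. Stage 2 serves on-demand requests, drawn from a known distribution, subject to those assignments. Their central tool is a dynamic program called the Constrained Spatio-Temporal value function (CST-function). Their Theorem 1 shows that it gives an optimal Stage 2 policy for a single vehicle. For a fleet, the exact dynamic program has exponentially many states. They therefore plan the vehicles one after another, with no performance guarantee.

In this paper we extend their theorem to fleets, with the best possible constant. Write
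$$\alpha_k=1-(1-1/k)^k,\qquad H_b=1+\tfrac12+\dots+\tfrac1b .$$
We obtain the following fractions of the optimal online revenue on inputs of size $n$.

| Demand | Running time | Fraction | Result |
|---|---|---|---|
| arbitrary, $k=1$ | polynomial | $1$ | [14] |
| independent riders | polynomial | $\alpha_k$ | Theorem 1(a) |
| arbitrary | polynomial | $\alpha_k/H_k$ | Theorem 1(b) |
| arbitrary | $n^{O(\varepsilon^{-1}\log(n/\varepsilon))}$ | $\alpha_k-\varepsilon$ | Theorem 2 |

Here "arbitrary" means any demand distribution of [14]. None of these fractions depends on the network, the horizon, the fares or the commitments. At $k=1$, Theorem 1(b) recovers exact optimality. Theorem 3 shows that beating $1-1/e$ by a constant is NP-hard under randomized reductions. Theorem 4 adds Stage 1.

The main obstacle is that vehicles react to the same demand, so their positions become correlated. We deal with this in two ways. The polynomial-time policy shows some vehicles simulated demand, which keeps their routes exactly independent. The quasi-polynomial policy keeps the correlations. It rests on a structural fact: some nearly optimal fractional policy is approximated by polynomials of logarithmic degree in the demand history.

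## 2 RELATED WORK

The closest work is [14], and we know of no earlier constant-factor guarantee for fleets in its model. Banerjee et al. [4] give guarantees for shared vehicle systems in steady state. In online matching with reusable resources, Dickerson et al. [8] obtain $1/2-\varepsilon$ for known arrival distributions, Cheng [7] obtains $1-1/e$ for adversarial arrivals with a fixed duration, and Gurushankar [13] studies a mean-field limit. In these matching models a resource comes back unchanged, whereas our vehicles come back somewhere else.

Papadimitriou et al. [19] studied approximation of the optimal online policy in Bayesian bipartite matching. For that problem $1-1/e$ was reached [5] and later exceeded [6]. Theorem 3 rules out the second step for dispatch.

Several of our tools are borrowed:

- Decoupling dynamic programs by prices is standard [1].
- Independent rounding of a configuration LP follows Fleischer et al. [10]. See [17] for LP rounding in static trip assignment.
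- Priority lists with simulated probes appear in Gamlath et al. [11]. We use them to preserve the joint law of whole routes.
- Passing from noise stability to low degree is familiar from learning theory [16, 18], and polynomial decision rules are used in stochastic programming [3]. Our contribution is to prove that logarithmic degree suffices for dispatch.
- The hardness proof starts from Feige's theorem [9] and removes unintended routes by a random high-girth construction, in the spirit of Andrews and Zhang [2].

## 3 MODEL

We use the model of [14]. There are time steps $[T]$, locations $[N]$, and positive integer shortest travel times $\delta(o,d)$ between distinct locations. A *type* $w=(o,d,t)$ is a move from $o$ at time $t$ to $d$ at time $t+\delta(o,d)$. A move with $o=d$ takes one step. Any move may be driven empty at no cost.

Each of the $k$ unit-capacity vehicles has its own starting and ending time-location pairs and its own list of accepted scheduled requests. An *itinerary* of vehicle $c$ is a sequence of consecutive moves from its start to its end that includes these scheduled trips. We assume one exists.

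The union of these itineraries is an acyclic *route graph* $G_c$ on time-location pairs. Its source-to-sink paths are exactly the itineraries. An arc is *open* if it is not a scheduled trip of $c$. We write $a^+$ for the head of arc $a$.

The number of on-demand requests of type $w$ is $X_w$. These variables are independent with known, arbitrary distributions, and $X_w$ is revealed at the departure time of $w$. After seeing the current demand, the platform chooses a move for each available vehicle. If $Z_w$ vehicles take an open arc of type $w$, it earns $V_w\min(X_w,Z_w)$, where $V_w\ge0$ is known. We may thus truncate $X_w$ at $k$.

We say that *riders are independent* if each $X_w$ is given as a sum of independent Bernoulli variables, whose means may differ.

Let $\mathsf{OPT}$ be the largest expected on-demand revenue of an online policy with unlimited computing power. A deterministic policy attains it. Adding the fixed value of the scheduled trips would only improve our ratios. Comparison with a clairvoyant policy is not useful here. If $m$ locations each have a request with probability $1/m$ at the same moment, one online vehicle earns only an $O(1/m)$ fraction of the clairvoyant revenue.

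All data are rational. The input size $n$ includes the route graphs, so it bounds both $k$ and the total number of arcs. Running times cover preprocessing and all online decisions.

We will use the inequality
$$1-\prod_{c=1}^k(1-y_c)\ \ge\ \alpha_k\min\Big(1,\sum_c y_c\Big)\qquad\text{for } y_1,\dots,y_k\in[0,1].\tag{1}$$
It follows from AM–GM, since $1-(1-x/k)^k$ is concave and increasing on $[0,k]$.

## 4 SOLUTION APPROACHES

We first add prices to the CST-function. We then give two algorithms and a hardness result for Stage 2, and finally turn to Stage 1.

### 4.1 THE PRICED CST-FUNCTION

A *coin system of size $s$* is a family of independent Bernoulli variables $B_j$ with means $p_j>0$. Coin $j$ belongs to a type $w(j)$ and has value $V_j=V_{w(j)}$. The coins of type $w$ are generated from $X_w$ and fresh randomness when $X_w$ is revealed. They must satisfy
$$s\sum_{j:\,w(j)=w}B_j\le X_w .$$
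Thus each coin showing 1 stands for $s$ riders of its own.

A vehicle taking an open arc may *claim* one coin of that arc's type that shows 1. Given prices $\lambda_j\ge0$, claiming $j$ has *net value* $V_j-\lambda_j$. Define $\mathsf{CST}^\lambda_c$ to be zero at the sink of $G_c$, and elsewhere set
$$\mathsf{CST}^\lambda_c(u)=\mathbb E\,\max\Big\{\max_{a}\mathsf{CST}^\lambda_c(a^+),\ \max_{(a,j):\,B_j=1}\big(V_j-\lambda_j+\mathsf{CST}^\lambda_c(a^+)\big)\Big\}.\tag{2}$$
Here $a$ ranges over arcs leaving $u$. In the second maximum, $a$ is open and $j$ is a coin of its type.

A *plan* specifies at each non-sink node a default arc and an ordered list of distinct coins of outgoing open arcs. The vehicle inspects the list in order. It claims the first coin showing 1 and takes that coin's arc. If there is none, it takes the default arc.

Let $z_j(\pi)$ be the probability that plan $\pi$ inspects $j$. Whether it does so is determined by other coins, so it claims $j$ with probability $p_jz_j(\pi)$.

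**Lemma 1.** *Under any online fleet policy, the expected net value claimed by vehicle $c$ is at most $\mathsf{CST}^\lambda_c(\mathrm{source})$. A plan attaining this value can be computed in polynomial time.*

The proof is in Appendix A. We now choose a distribution over plans for each vehicle by solving
$$
\begin{aligned}
\mathsf{LP}=\max\ &\sum_{c,\pi}y_{c,\pi}\sum_jV_j\,p_jz_j(\pi)\\
\text{s.t. }&\sum_{c,\pi}y_{c,\pi}\,p_jz_j(\pi)\le s\,p_j\quad\forall j,\qquad
\sum_\pi y_{c,\pi}=1\quad\forall c,\qquad y\ge0 .
\end{aligned}\tag{3}
$$

**Lemma 2.** *Program (3) can be solved in polynomial time. If an online policy claims each coin at most $s$ times, the expected total value of its claims is at most $\mathsf{LP}$.*

The proof is in Appendix B.

### 4.2 SOLVING STAGE 2

**Polynomial-Time Dispatch.** If all vehicles ran their plans on the real coins, they could crowd onto the same routes. Our first algorithm splits the fleet into $s$ teams and shows each real coin to at most one member of each team.

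> **Algorithm (TeamDispatch).** Solve (3). Each vehicle $c$ independently draws a plan from $y_c$ and, independently of the plan, a uniform team in $[s]$. At each time step, process the available vehicles in a fixed order. When a vehicle inspects coin $j$:
>
> 1. If no teammate has inspected $j$, answer with $B_j$. On answer 1, the vehicle serves one of the coin's riders.
> 2. Otherwise, answer with a fresh Bernoulli($p_j$) variable. On answer 1, the vehicle drives the coin's arc empty.

Every vehicle follows an itinerary, and each team takes at most one rider per coin. The policy is therefore feasible.

**Lemma 3.** *TeamDispatch earns at least $\alpha_k\mathsf{LP}$ in expectation.*

*Proof.* Fix the plans and teams, and list one team's inspections in the order they occur. The previous answers determine the next inspection. Its answer is an independent variable that this team has not yet read. So, given the previous answers, it is Bernoulli with the appropriate mean. The team's entire record therefore has the same law as if each member had a private independent copy of all coins.

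Now average over plans and teams, and put $z_{cj}=\sum_\pi y_{c,\pi}z_j(\pi)$. For fixed $i$ and $j$, the events "$c$ is in team $i$ and inspects $j$" are independent across $c$, with probabilities $z_{cj}/s$. These probabilities sum to at most 1 by (3). The team earns $V_j$ exactly when its first inspection of $j$ is answered 1. By (1), this has probability
$$p_j\Big(1-\prod_c(1-z_{cj}/s)\Big)\ge\alpha_k\,p_j\sum_c z_{cj}/s .$$
Multiply by $V_j$ and sum over coins and the $s$ teams. ∎

**Theorem 1.** *For any number of vehicles and any feasible commitments, a randomized polynomial-time policy earns in expectation at least*

*(a) $\alpha_k\,\mathsf{OPT}$, if riders are independent;*

*(b) $(\alpha_k/H_b)\,\mathsf{OPT}$ for arbitrary distributions, where $b\in[k]$ is any upper bound on the truncated demands $X_w$.*

*Proof.* (a) Use the riders' Bernoulli variables as coins, with $s=1$. If only $X_w$ is observed, sample its coins conditionally on their sum. The optimal policy can claim a distinct coin for each rider it serves. Hence $\mathsf{LP}\ge\mathsf{OPT}$ by Lemma 2, and Lemma 3 applies.

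(b) For each $s\in[b]$, use the coins $\mathbf 1[X_w\ge s]$ of positive mean, and let $\mathsf{LP}_s$ be the value of (3). Let $Y_w\le X_w$ be the number of type-$w$ riders served by the optimal policy. Whenever $Y_w\ge s$, let $s$ of the serving vehicles claim the coin of $w$. Lemma 2 gives $\mathsf{LP}_s\ge s\sum_wV_w\Pr[Y_w\ge s]$. Therefore
$$\mathsf{OPT}=\sum_{s=1}^b\sum_wV_w\Pr[Y_w\ge s]\le\sum_{s=1}^b\frac{\mathsf{LP}_s}{s}\le H_b\max_s\mathsf{LP}_s .$$
Run TeamDispatch with the best $s$. ∎

**Arbitrary Demand.** Serving a large group of riders moves many vehicles together. To remove the factor $H_b$, we let every move depend on the whole demand history.

Discard the demand of types that are open for no vehicle or have $q_w:=\Pr[X_w\ge1]=0$. At most $n$ demand variables remain. For a real vector $g$ on the arcs of the disjoint union of the route graphs, define
$$\mathrm{load}_w(g)=\sum_{a\text{ open of type }w}g_a,\qquad
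r_u(g)=\sum_{a\text{ leaving }u}g_a-\sum_{a\text{ entering }u}g_a-\mathbf 1[u\text{ is a source}],$$
$$\mathrm{err}(g)=\sum_{u\text{ not a sink}}|r_u(g)|+2\sum_a\max(-g_a,0).$$
The error vanishes exactly when $g$ is a unit flow in every route graph. Let
$$\psi_w(g,X)=\min\big(X_w,\mathrm{load}_w(g)\big)-\mathrm{err}(g).$$
This function is concave in $g$. It is also 5-Lipschitz in the $\ell_1$ norm, because an arc occurs in at most one load, two imbalances and one doubled negative part.

A *rule of degree $d$* assigns to each arc $a$ a function
$$g_a(X)=\sum_{|S|\le d}\ \sum_{x\in\{0,\dots,k\}^S}\theta_{a,S,x}\,\mathbf 1[X_S=x],\qquad|\theta_{a,S,x}|\le2^d .$$
Here $S$ ranges over sets of types revealed by the departure time of $a$. The *score* of the rule is
$$\Psi(g)=\sum_wV_wq_w\,\mathbb E\big[\psi_w(g(X),X)\mid X_w\ge1\big].$$
The conditioning matters because a very rare request can carry much of the revenue.

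> **Algorithm (SmoothDispatch).** Put $d=\lceil\varepsilon^{-1}\ln(10n^2/\varepsilon)\rceil$. Find a rule $g$ of degree $d$ with nearly maximum score. During the day, each available vehicle independently chooses an outgoing arc $a$ with probability proportional to $\max(g_a(X),0)$. If all these weights vanish, it takes a fixed outgoing arc. Serve as many riders as the chosen moves allow.

**Lemma 4.** *Dispatching according to any rule $g$ is feasible and earns at least $\alpha_k\Psi(g)$ in expectation.*

**Lemma 5.** *For $0<\varepsilon<1$ and $d$ as above, some rule of degree $d$ has score at least $(1-2\varepsilon)\mathsf{OPT}$.*

The proofs are in Appendices C and D. The idea of Lemma 5 is to feed the optimal policy a history in which each demand has been resampled with probability $\varepsilon$, and to average its moves. The policy still sees the true demand for any given type with probability at least $1-\varepsilon$, so little revenue is lost. The averaging makes the high-degree terms negligible.

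**Theorem 2.** *For arbitrary distributions, any number of vehicles, any feasible commitments and any $\varepsilon\in(0,1)$, a randomized policy running in time $n^{O(\varepsilon^{-1}\log(n/\varepsilon))}$ earns at least $(\alpha_k-\varepsilon)\mathsf{OPT}$ in expectation.*

*Proof.* Let $Q=\sum_wV_wq_w$, and assume $Q>0$. Sending one vehicle along a fixed itinerary through $w$ earns at least $V_wq_w$, so $Q\le n\,\mathsf{OPT}$.

A rule has $M\le n(1+n(k+1))^d=n^{O(d)}$ coefficients, and they range over a box. The function $\Psi/Q$ is the expectation of $\psi_w(g(X),X)$ when $w$ is drawn with probability $V_wq_w/Q$ and $X$ is drawn conditionally on $X_w\ge1$. For each sample, this is a concave function of the coefficients. It has an explicit supergradient with entries of absolute value at most 5.

We use the standard guarantee for projected stochastic supergradient ascent [20, Chapter 14]. Suppose the convex domain lies within distance $R$ of the starting point and the sampled supergradients have norm at most $G$. Then the average of $I$ iterates has expected suboptimality at most $RG/\sqrt I$.

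Starting from zero, we have $R=2^d\sqrt M$ and $G=5\sqrt M$. Hence $I=\lceil5\cdot2^dMn/\varepsilon\rceil^2=n^{O(d)}$ iterations give a rule $\hat g$ with
$$\mathbb E\,\Psi(\hat g)\ge\max_g\Psi(g)-\varepsilon Q/n\ge(1-3\varepsilon)\mathsf{OPT},$$
by Lemma 5. Apply Lemma 4 and replace $\varepsilon$ by $\varepsilon/3$. ∎

**Hardness.** The constant $1-1/e$ in Theorems 1(a) and 2 is the best possible.

**Theorem 3.** *Fix $\eta>0$. If a randomized polynomial-time policy always earns $(1-1/e+\eta)\mathsf{OPT}$ in expectation, then $\mathrm{NP}\subseteq\mathrm{BPP}$. If a randomized quasi-polynomial-time policy does, then NP has bounded-error quasi-polynomial-time algorithms. Both statements hold even with deterministic demands in $\{0,1\}$, unit values, symmetric travel times, and a horizon depending only on $\eta$.*

The proof is in Appendix E. It needs no commitments other than each vehicle's start and end.

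### 4.3 SOLVING STAGE 1

Now the platform also chooses which scheduled requests to accept. Let $\mathsf{OPT}^+$ be the best expected total value for a platform that knows all scheduled requests, assigns them before the day begins, and then dispatches optimally online.

**Theorem 4.** *Let $\alpha>0$ be any of the fractions in Theorems 1 and 2, with the corresponding demand assumption and type of running time.*

*(a) If the scheduled requests can be answered as a batch, the platform can earn $\alpha\,\mathsf{OPT}^+$ in expectation, whatever their nonnegative values.*

*(b) Suppose they must be answered online, and some Stage 1 algorithm is $\gamma$-competitive when there are no on-demand requests. Using that algorithm as a subroutine, the platform can earn $\mathsf{OPT}^+/(\gamma+1/\alpha)$ in expectation.*

The proof is in Appendix F. The competitive analysis in [14] assumes that there are no on-demand requests. Part (b) removes this assumption from any such analysis. For independent riders, the ratio grows by at most $e/(e-1)<1.59$.

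## 5 CONCLUSION AND FUTURE WORK

The single-vehicle theorem of [14] extends to fleets with a factor of $1-1/e$, and this factor is tight. It is attained in polynomial time for independent riders and in quasi-polynomial time in the full model.

We do not know whether a constant factor is attainable in polynomial time for arbitrary distributions. It is also open whether special networks, such as planar ones, allow a better constant. Our results are theoretical, and we have not tested the policies on trip data.

## Appendix A: Proof of Lemma 1

This is the backward induction of [14], with prices added. Condition on any history before time $t$ that places $c$ at a node $u$ of time $t$. We show that its expected remaining net value is at most $\mathsf{CST}^\lambda_c(u)$.

Once time $t$ is revealed, the policy picks an arc $a$ and possibly a coin. By induction, the expected net value from $a^+$ onward is at most $\mathsf{CST}^\lambda_c(a^+)$. The total is thus bounded by the maximum in (2). The coins of time $t$ are independent of the conditioned history, so taking expectations gives the claim.

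For equality, take as default an arc maximizing $\mathsf{CST}^\lambda_c(a^+)$. List, in decreasing order of $V_j-\lambda_j+\mathsf{CST}^\lambda_c(a^+)$, the coins for which this quantity exceeds the default's value. This plan realizes the maximum for every outcome. A listed coin $j$ is chosen with probability $p_j\prod_{i\text{ before }j}(1-p_i)$, which evaluates (2).

The computed values are multilinear in the $p_j$ and linear in the values and prices. They therefore have polynomial bit length. ∎

## Appendix B: Proof of Lemma 2

Program (3) is bounded, and plans with empty lists make it feasible. Its dual minimizes $\sum_c\beta_c+s\sum_jp_j\lambda_j$ over $\lambda\ge0$, subject to
$$\beta_c\ge\sum_jp_jz_j(\pi)(V_j-\lambda_j)\qquad\text{for every vehicle $c$ and plan $\pi$ of $c$.}$$
Lemma 1 gives a polynomial-time separation oracle, and the constraints have polynomial bit length. The ellipsoid method therefore finds in polynomial time an optimal solution of (3), supported on plans returned by the oracle [12, Chapter 6]. Duality and Lemma 1 also give
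$$\mathsf{LP}=\min_{\lambda\ge0}\Big(\sum_c\mathsf{CST}^\lambda_c(\mathrm{source})+s\sum_jp_j\lambda_j\Big).\tag{4}$$

The value of a policy's claims is their net value plus their prices. By Lemma 1, the expected net value is at most the first sum in (4). Coin $j$ is claimed at most $sB_j$ times, so the expected prices are at most the second term. ∎

## Appendix C: Proof of Lemma 4

The weights at a node depend only on revealed demand, and each vehicle walks from source to sink in its route graph. So the policy is online and feasible.

Fix the whole demand vector $X$, and write $g=g(X)$ and $h_a=\max(g_a,0)$. Passing from $g$ to $h$ changes at most two imbalances per arc. Summing over non-sinks,
$$\sum_u|r_u(h)|\le\mathrm{err}(g).$$

Let $P_a$ be the probability of choosing $a$ at its tail $u$. Then
$$h_a=P_a\sum_{a'\text{ leaving }u}h_{a'}=P_a\Big(\sum_{a'\text{ entering }u}h_{a'}+\mathbf 1[u\text{ is a source}]+r_u(h)\Big).$$
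This also holds when all weights at $u$ vanish. Let $f_a$ be the probability that the vehicle uses $a$. Induction in topological order gives
$$h_a=f_a+\sum_ur_u(h)\Pr[\text{the walk started at $u$ uses }a].$$
A walk uses at most one arc of each type. Summing over open arcs of type $w$ therefore yields
$$\mathrm{load}_w(f)\ge\mathrm{load}_w(h)-\sum_u|r_u(h)|\ge\mathrm{load}_w(g)-\mathrm{err}(g).\tag{5}$$

Given $X$, the vehicles move independently. Thus $Z_w$ is a sum of $k$ independent Bernoulli variables, whose means $m_c$ sum to $\mathrm{load}_w(f)$. Suppose $x=X_w\ge1$. Bernoulli's inequality gives $\min(x,Z_w)\ge x\big(1-(1-1/x)^{Z_w}\big)$, with $0^0=1$. By (1) and (5),
$$\mathbb E[\min(x,Z_w)\mid X]\ge x\Big(1-\prod_c(1-m_c/x)\Big)\ge\alpha_k\min\big(x,\mathrm{load}_w(f)\big)\ge\alpha_k\,\psi_w(g,X).$$
Multiply by $V_w\mathbf 1[X_w\ge1]$, take expectations, and sum over $w$. ∎

## Appendix D: Proof of Lemma 5

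**Smoothing.** Let $f_a(X)\in\{0,1\}$ indicate that a fixed deterministic optimal policy uses arc $a$. Form $X'$ from $X$ by independently resampling each coordinate with probability $\varepsilon$, and set
$$\bar f(X)=\mathbb E[f(X')\mid X].$$
This is an average of unit flows, so $\mathrm{err}(\bar f(X))=0$.

Let $K_w$ be the event that coordinate $w$ is not resampled. Conditionally on $K_w$, the vector $X'$ has the law of $X$, and $X'_w=X_w$. By Jensen's inequality and nonnegativity,
$$
\begin{aligned}
\mathbb E\min\big(X_w,\mathrm{load}_w(\bar f(X))\big)
&\ge\mathbb E\min\big(X_w,\mathrm{load}_w(f(X'))\big)\\
&\ge\mathbb E\big[\mathbf 1_{K_w}\min\big(X'_w,\mathrm{load}_w(f(X'))\big)\big]\\
&=(1-\varepsilon)\,\mathbb E\min\big(X_w,\mathrm{load}_w(f(X))\big).
\end{aligned}
$$
The left side receives no contribution from $X_w=0$. Summing with weights $V_w$, and applying the formula for $\Psi$ to $\bar f$, we get
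$$\Psi(\bar f)\ge(1-\varepsilon)\mathsf{OPT}.\tag{6}$$

**Truncation.** We use the Efron–Stein decomposition [18, Section 8.3]. A function $\phi$ of independent variables is the sum of the pairwise orthogonal components
$$\phi_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbb E[\phi\mid X_{S'}].\tag{7}$$
The component $\phi_S$ depends only on $X_S$. It vanishes if $S$ contains a variable that $\phi$ ignores. The averaging above multiplies it by $\rho^{|S|}$, where $\rho=1-\varepsilon$.

Define
$$g_a=\sum_{|S|\le d}\rho^{|S|}(f_a)_S .$$
The function $f_a$ ignores demand revealed after $a$ departs, and $|(f_a)_S|\le2^{|S|}$ by (7). So $g$ is a rule of degree $d$.

**Conditional error.** Fix an arc $a$, a type $w$ and a value $x$ in the support of $X_w$. Let $\phi^0$ be $f_a$ averaged over $X_w$, and let $\phi^1=f_a|_{X_w=x}-\phi^0$. Both are functions of the other variables, bounded by 1 in absolute value.

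For $S\not\ni w$, formula (7) gives $(f_a)_S=\phi^0_S$ and $(f_a)_{S\cup\{w\}}|_{X_w=x}=\phi^1_S$. Hence, on the event $X_w=x$,
$$\bar f_a-g_a=\sum_{S\not\ni w,\ |S|>d}\rho^{|S|}\phi^0_S+\sum_{S\not\ni w,\ |S|\ge d}\rho^{|S|+1}\phi^1_S .$$
By orthogonality, each sum has $L_2$ norm at most $\rho^{d+1}$. This holds however unlikely $x$ is. Summing over arcs and averaging over $x\ge1$ gives
$$\mathbb E\big[\,\|\bar f(X)-g(X)\|_1\ \big|\ X_w\ge1\big]\le2n\rho^{d+1}.$$

Finally, $\psi_w$ is 5-Lipschitz. Also $\sum_wV_wq_w\le n\,\mathsf{OPT}$, because a fixed itinerary through $w$ earns at least $V_wq_w$. With (6),
$$\Psi(g)\ge(1-\varepsilon)\mathsf{OPT}-10n^2e^{-\varepsilon d}\,\mathsf{OPT}\ge(1-2\varepsilon)\mathsf{OPT}.\qquad∎$$

## Appendix E: Proof of Theorem 3

**The source problem.** We use Feige's theorem [9] in the form stated in [15, Section 2]. For every $\varepsilon'>0$ there are constants $\nu$ and $\sigma$ for which the following problem is NP-hard. We are given a universe $U$ and $q$ groups, each consisting of $\nu$ subsets of size $\sigma$. We must distinguish two cases:

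- YES: some choice of one set per group partitions $U$.
- NO: any $q$ sets cover at most a $1-(1-1/q)^q+\varepsilon'$ fraction of $U$.

We may assume that $q$ exceeds any given constant and that $|U|=q\sigma$. An average element then lies in $\nu$ sets. Delete the elements lying in more than $\nu/\varepsilon'$ sets, which form at most an $\varepsilon'$ fraction.

Put $\varepsilon=\eta/4$, where we may assume $\eta\le1/e$, and take $\varepsilon'$ small enough. The resulting instance has $q\le2|U|$. A constant $K\ge2$ bounds its group sizes, set sizes and element frequencies. In the YES case, one set per group covers $U$. In the NO case, every such choice covers at most a $1-1/e+\varepsilon$ fraction. We regard sets in different groups as distinct.

**A random incidence graph.** We will choose constants $D$, $L$ and $m$, in this order. Create $m$ vehicles for each group and $Dm$ riders for each element, so there are $R=Dm|U|$ riders.

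Each rider picks a uniform *layer* in $[L]$. For each set $S$ containing its element, it also picks a uniform vehicle of the group of $S$ and is joined to it by an edge labeled $S$. All choices are independent.

A *labeling* gives each vehicle one set of its group. It *covers* a rider if some edge at that rider has the same label as the vehicle at its other end. In the YES case, some labeling covers every rider.

In the NO case, fix a labeling, and let $x_S$ be the fraction of vehicles in the group of $S$ that have label $S$. A rider of element $v$ is uncovered with probability
$$\prod_{S\ni v}(1-x_S)\ \ge\ \prod_{\text{groups }\mathcal F}\Big(1-\sum_{S\in\mathcal F,\ S\ni v}x_S\Big).$$
The right side is the probability that $v$ is missed when each group independently draws one set according to $x$. So the expected number of covered riders is at most $(1-1/e+\varepsilon)R$.

Riders are independent, and there are at most $K^{2m|U|}$ labelings. Take $D=\lceil(\ln K+3)/\varepsilon^2\rceil$. By Hoeffding's inequality, the probability that some labeling covers more than $(1-1/e+2\varepsilon)R$ riders is at most
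$$K^{2m|U|}e^{-2\varepsilon^2Dm|U|}\le e^{-6}<0.01 .$$

**Removing collisions and short cycles.** Call a rider *bad* if it shares a neighbor with another rider of the same layer, or lies on a cycle containing at most $L$ riders. Two parallel edges count as a cycle.

At most $K^2Dm$ edges go to any one group. So the first event has probability at most $K^3D/L$.

A cycle with $i$ riders through a given rider is specified by the sequence of riders and an ordered pair of edges at each, with consecutive edges going to the same group. There are at most $K^2(K^3Dm)^{i-1}$ such specifications. Each requires $i$ disjoint pairs of vehicle choices to agree, which has probability $m^{-i}$. So the second event has probability at most $m^{-1}\sum_{i\le L}K^2(K^3D)^{i-1}$.

Choose $L$, and then $m$, so that both bounds are at most $\varepsilon/200$. By Markov's inequality, with probability at least $0.99$ there are at most $\varepsilon R$ bad riders. Delete all bad riders.

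**The road network.** The network is undirected, with unit edges and levels $0,\dots,2L+1$. Each vehicle has its own start at level 0 and its own end at level $2L+1$. Each surviving rider of layer $i$ has its own edge, between new vertices at levels $2i-1$ and $2i$.

For each vehicle $c$ and set $S$ of its group, consider the surviving riders joined to $c$ by an edge labeled $S$. Their layers are distinct. Build a *route* from the start of $c$ to its end, passing through their edges in layer order. Fill each gap with a new path that rises one level per edge, and call it a *connector* of $(c,S)$.

Let $\delta$ be graph distance capped at $2L+2$, which is a symmetric metric. Every vehicle starts at time 1 and must be at its end at time $2L+2$. A rider of layer $i$ requests its edge, upward, at time $2i$, with probability 1 and value 1.

There is no spare time, so every itinerary of $c$ traces a path that rises at every step. We claim this path is one of the routes of $c$.

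The path alternates between connectors and the edges of distinct riders $v_1,\dots,v_i$, where $i\le L$. The owners of its connectors give a closed walk $c=c_0,v_1,c_1,\dots,v_i,c_i=c$ in the incidence graph. Suppose $c_{j-1}\ne c_j$. The rest of the walk joins these two vehicles while avoiding $v_j$. Then $v_j$ lies on a cycle with at most $L$ riders, which is impossible. Thus all connectors belong to $c$. Each surviving rider has at most one edge to $c$, so consecutive connectors have the same label. This proves the claim.

It follows that $\mathsf{OPT}$ is the largest number of surviving riders covered by a labeling.

**Conclusion.** With probability at least $0.98$, the construction has $\mathsf{OPT}\ge(1-\varepsilon)R$ in the YES case and $\mathsf{OPT}\le(1-1/e+2\varepsilon)R$ in the NO case.

In the YES case, the assumed policy then earns at least $(1-1/e+3\varepsilon)R$ in expectation. Its revenue never exceeds $R$, so it exceeds the NO bound with probability at least $\varepsilon$. Running it $O(1/\varepsilon)$ times distinguishes the cases with bounded error. The reduction takes polynomial time, which proves both statements. ∎

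## Appendix F: Proof of Theorem 4

(a) Treat each scheduled request $r$ as a new type, with its own value and with $X_r\equiv1$. We enlarge each route graph so that it also records the choice of commitments.

The *stops* of vehicle $c$ are its start, its end and the scheduled requests. Represent each request by one open arc of its own type. Call the source and the heads of these arcs *choice nodes*.

Whenever stop $r'$ can follow stop $r$, add a separate copy of the graph of ordinary moves leading from the completion of $r$ to the beginning of $r'$. Join the choice node of $r$ to the copy's first node by an untyped arc of duration zero. Identify the copy's last node with the tail of the arc of $r'$, or with the sink if $r'$ is the end. Delete everything that lies on no source-to-sink path.

The new graphs are acyclic and of polynomial size, and a path contains each type at most once. The policy attaining $\mathsf{OPT}^+$ walks in them, with its decisions at choice nodes fixed in advance. The earlier proofs apply with this policy as the benchmark, as follows.

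- For Theorem 1, a choice node has no coins, so (2) takes the best successor there. Lemma 1 holds for policies whose decisions at choice nodes are fixed in advance, and every plan is such a policy.
- For Theorem 2, allow only constant functions $g_a$ on arcs leaving choice nodes. The benchmark's indicators on these arcs are constant, and smoothing and truncation preserve constants. So Lemma 5 still holds. Lemma 4 is unchanged.

In both algorithms, the decisions at choice nodes are independent of demand. Each vehicle's sequence of stops can therefore be drawn before the day begins. Accept every request that occurs in some sequence, and assign it to one such vehicle. The other such vehicles drive that trip empty. This collects all the revenue counted in the analysis.

(b) Let $A$ be the offline optimum with scheduled requests only, and let $B$ be the Stage 2 optimum when no scheduled request is accepted. Any scheduled trip can be replaced by an empty move, so $\mathsf{OPT}^+\le A+B$.

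With probability $\gamma/(\gamma+1/\alpha)$, run the given Stage 1 algorithm. Otherwise reject all scheduled requests. In either case, run the Stage 2 policy on the resulting commitments. The expected value is at least
$$\frac{\gamma}{\gamma+1/\alpha}\cdot\frac A\gamma+\frac{1/\alpha}{\gamma+1/\alpha}\cdot\alpha B=\frac{A+B}{\gamma+1/\alpha}\ge\frac{\mathsf{OPT}^+}{\gamma+1/\alpha}.\qquad∎$$
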